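\documentclass{llncs}
\usepackage{amsmath,amssymb}

\begin{document}

\title{A Short Analysis of SqOA for Dynamic Speed Scaling with Sleep State}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study online deadline scheduling on one processor that starts asleep, pays a
fixed cost to wake up, and draws power $s^\alpha+g$ when active at speed $s$,
where $\alpha>1$ and speeds are unbounded. Kumar and Shannigrahi bounded the
competitive ratio of their algorithm SqOA by
$\max\{4,\,2+(2-1/\alpha)^\alpha2^{\alpha-1}\}$, using a potential function and
ten cases. We give a short, self-contained proof of this bound for every
$\alpha>1$. It compares the online and offline schedules at one speed threshold
and then integrates over the thresholds. It uses no potential function and no
property of the offline schedule beyond feasibility. The same proof gives the
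sharper ratio $\max\{4,\,4^\alpha/(2\alpha)\}$.

\noindent\textbf{Keywords:} Speed scaling, sleep state, competitive analysis
\end{abstract}

\section{Introduction}

A processor can save energy by slowing down or by going to sleep. The two methods
compete, since running slowly leaves less time for sleep. A scheduler has to
balance them without knowing which jobs will come next.

The model without sleep is due to Yao, Demers and Shenker \cite{yao}. There are
jobs $J_1,\ldots,J_n$, and $J_j$ needs $w_j>0$ units of work between its release
time $r_j$ and its deadline $d_j>r_j$. A single processor executes them
preemptively. It may use any speed $s\ge0$, at power $s^\alpha$ for a fixed
$\alpha>1$, and energy is the integral of power over time. An online algorithm
first sees $J_j$ at time $r_j$. It is \emph{$c$-competitive} if on every input it
meets all deadlines with at most $c$ times the energy of any feasible schedule.

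Yao et al.\ proposed the algorithm \emph{Optimal Available} (OA), which always
uses the speed that would be optimal if no further job arrived. Bansal, Kimbrel
and Pruhs \cite{bkp} showed with a potential function that its ratio is
$\alpha^\alpha$. They also gave an algorithm BKP with ratio
$2(\frac{\alpha}{\alpha-1})^\alpha e^\alpha$. Bansal, Chan, Katz and Pruhs
\cite{bckp} introduced qOA, which runs $q$ times as fast as OA would in the same
state. With another potential function they obtained the ratio
$4^\alpha/(2\sqrt{e\alpha})$ for $q=2-1/\alpha$.

\subsection{Our contribution}

Irani, Shukla and Gupta \cite{irani} added a sleep state to this model. An active
processor now draws power $s^\alpha+g$, with $g>0$, even when $s=0$. A sleeping
processor draws nothing, but each wake-up costs $L>0$. All schedules, online or
offline, start asleep.

Han, Lam, Lee, To and Wong \cite{han} adapted OA to this setting. Their algorithm
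SOA is $\max\{4,2+\alpha^\alpha\}$-competitive, a bound that Nguyen \cite{nguyen}
later lowered to $\max\{4,\alpha^\alpha\}$ by dual fitting. Kumar and Shannigrahi
\cite{ks} combined SOA and qOA into the algorithm SqOA. We reprove their main
result, which is the first sentence of the following theorem, and strengthen it.

\begin{theorem}\label{main}
For every $\alpha>1$, SqOA is
$\max\{4,\,2+(2-1/\alpha)^\alpha2^{\alpha-1}\}$-competitive. More precisely, it is
$\max\{4,C\}$-competitive, where
\[
q=2-\frac1\alpha\qquad\text{and}\qquad
C=\frac{q^{2\alpha-1}}{\alpha(q-1)^{\alpha-1}}\le\frac{4^\alpha}{2\alpha}.
\]
\end{theorem}

For $\alpha=3$, the first bound is about $20.52$ and the second about $9.65$.

The only earlier analysis of SqOA that we know is the one in \cite{ks}. It builds
a potential function on a moving sequence of critical intervals, follows these
intervals as they merge and split, and derives properties of an optimal schedule.
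It then checks a differential inequality in ten cases and cites \cite{han} for the
idle and wake-up energy. We replace the whole potential argument by one linear
count of work (Lemma~\ref{level}) and one integration (Lemma~\ref{working}). We
also prove the bound on idle and wake-up energy, so no scheduling result is
assumed.

Several ideas are borrowed. Lemma~\ref{idle} is a compact form of the charging
argument of Han et al.\ \cite{han} (see also \cite{ckm}), and Lemma~\ref{window}
is a variant of the first lemma of \cite{ks}. Lemma~\ref{level} adapts the
classical busy-interval argument for earliest-deadline-first scheduling.
Truncating at a threshold and then integrating is the method of the standard proof
of the Hardy--Littlewood maximal theorem \cite[Chapter~I]{stein}, and inequalities
of Hardy and Littlewood were used to analyse BKP in \cite{bkp}. We have not seen
the inequality of Lemma~\ref{level} before.

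\section{Algorithm SqOA}

An active processor is \emph{working} if its speed is positive, and \emph{idle}
otherwise. Let $w(t,d)$ be the work that SqOA has left at time $t$ on the jobs
with $r_j\le t$ and $d_j\le d$. As a function of $t\in\mathbb R$, it is zero
before the first release and right-continuous, and its only discontinuities are
upward jumps at release times. The \emph{density} and the \emph{critical speed}
are
\[
\rho(t)=\max_{d>t}\frac{w(t,d)}{d-t}
\qquad\text{and}\qquad
s^*=\Bigl(\frac{g}{\alpha-1}\Bigr)^{1/\alpha}.
\]
The latter minimizes $(s^\alpha+g)/s$. SqOA acts according to its state.

\medskip\noindent\textbf{Working state.}
If no work is pending, become idle. Otherwise run the pending job with the
earliest deadline, at speed $q\rho$ if $\rho>s^*$ and at speed $s^*$ if
$\rho\le s^*$.

\medskip\noindent\textbf{Idle state.}
Start working as soon as $\rho\ge s^*$. If this has not happened after idling for
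time $L/g$, go to sleep.

\medskip\noindent\textbf{Sleep state.}
Wake up and start working as soon as $\rho\ge s^*$.

\medskip
When $\rho=s^*$ exactly, \cite{ks} prescribes the speed $qs^*$, which falls back
to $s^*$ after an infinitesimal time. This makes no difference here: our proofs
allow any speed in $[s^*,qs^*]$ at such times.

Write $s_a(t)$ for the speed of SqOA. The algorithm meets every deadline $d$.
Indeed, between releases the ratio $R(t)=w(t,d)/(d-t)$ has derivative
$(R-s_a)/(d-t)<0$ whenever $R>s^*$. Thus $R$ stays bounded, and $w(t,d)\to0$ as
$t\uparrow d$.

Fix a nonempty input, and let OPT be any feasible schedule of finite energy.
Suppose that it has speed $s_o(t)$, is active for total time $T_o$, and wakes up
$k$ times. Let $T_a$ be the total \emph{working} time of SqOA, and put
$D_a=\int s_a^\alpha\,dt$ and $D_o=\int s_o^\alpha\,dt$. Then OPT uses energy
$D_o+gT_o+kL$. SqOA uses its \emph{working energy} $D_a+gT_a$, together with its
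idle and wake-up energy.

We bound the idle and wake-up energy first. Let $[b_1,f_1),\ldots,[b_m,f_m)$ be
the maximal intervals in which SqOA works, in order. Put $f_0=-\infty$, and call
$[f_{i-1},f_i)$ the $i$th \emph{phase}.

\begin{lemma}\label{window}
Every phase contains the interval $[r_j,d_j)$ of some job. Hence OPT is active at
some time in every phase.
\end{lemma}

\begin{proof}
SqOA stops only when it has run out of work, so the jobs pending during
$[b_i,f_i)$ are released in phase $i$ and finished by $f_i$. Suppose that all of
them have deadlines after $f_i$. Then on $[b_i,f_i)$ the density is
right-continuous, jumps only upwards, starts at $s^*$ or above, and tends to $0$
as $t\uparrow f_i$. So there is a last $t\in[b_i,f_i)$ with $\rho(t)\ge s^*$. The
speed on $(t,f_i)$ is $s^*$, so the work pending at $t$ is at most $s^*(f_i-t)$.
All of it is due after $f_i$, which gives $\rho(t)<s^*$, a contradiction. \qed
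\end{proof}

\begin{lemma}\label{idle}
The idle and wake-up energy of SqOA is at most $2gT_o+4kL$.
\end{lemma}

\begin{proof}
Charge the first wake-up and the idling after $f_m$ to phase $1$, for a total of
$2L$. Charge every other phase with its own idling and wake-up. If such a phase
has idle energy $y$, then $y\le L$, and it contains a wake-up only if $y=L$. Its
charge is therefore at most $2y$, which is at most $2L$ and also at most $2g$
times the length of the phase.

OPT wakes up or falls asleep in at most $2k$ phases. By Lemma~\ref{window}, these
include phase $1$. Their charges sum to at most $4kL$. By Lemma~\ref{window}
again, OPT is active throughout each remaining phase, so the remaining charges sum
to at most $2gT_o$. \qed
\end{proof}

We turn to the working energy. Write $z^+=\max\{z,0\}$, and for $\lambda>0$ define
\[
A(\lambda)=\int_{\{t:\,s_a(t)>q^2\lambda\}}(s_a-q\lambda)\,dt,
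\qquad
B(\lambda)=\int\bigl(s_o-(q-1)\lambda\bigr)^+dt .
\]
The reason for these thresholds is as follows. While the density climbs from
$\lambda\ge s^*$ to $q\lambda$, SqOA is already running faster than $q\lambda$.
The climb therefore takes more new work than OPT can handle at speed
$(q-1)\lambda$.

\begin{lemma}\label{level}
If $\lambda\ge s^*$, then $A(\lambda)\le B(\lambda)$.
\end{lemma}

\begin{proof}
Put $\mu=(q-1)\lambda$ and $H=\{t:s_a(t)>q^2\lambda\}$. Let $x_j$ be the integral
of $(s_o-\mu)^+$ over the times at which OPT runs $J_j$, so that
$\sum_jx_j\le B(\lambda)$.

Take $t\in H$. Since $s_a(t)>qs^*$, we have $\rho(t)=s_a(t)/q>q\lambda$. Choose
$d>t$ with $w(t,d)>q\lambda(d-t)$, and let
\[
u=\sup\{v\le t:\ w(v,d)\le\lambda(d-v)\}.
\]
Since $w(\cdot,d)$ jumps only upwards, its left limit at $u$ satisfies
$w(u^-,d)\le\lambda(d-u)$. At every $v\in(u,t]$ we have $w(v,d)>\lambda(d-v)$. At
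these times $\rho>\lambda\ge s^*$, so $s_a>q\lambda$, and SqOA runs a job with
deadline at most $d$. The set $S=\{j:u\le r_j\le t,\ d_j\le d\}$ therefore has
total work
\begin{align*}
\sum_{j\in S}w_j&=w(t,d)-w(u^-,d)+\int_u^ts_a\\
&>q\lambda(d-t)-\lambda(d-u)+\int_u^ts_a
\;=\;\mu(d-u)+\int_u^t(s_a-q\lambda).
\end{align*}
OPT does all this work within $[u,d]$, so
$\sum_{j\in S}w_j\le\mu(d-u)+\sum_{j\in S}x_j$. Hence
\begin{equation}\label{local}
0\le\int_u^t(s_a-q\lambda)<\sum_{j:\,u\le r_j\le t}x_j .
\end{equation}

It remains to chain these intervals together. Number the jobs so that
$r_1\le\cdots\le r_n$, put $r_{n+1}=\infty$, and consider the nondecreasing
function $F(t)=\int_{H\cap(-\infty,t)}(s_a-q\lambda)$. We show by induction on
$\ell$ that $F(r_\ell)\le\sum_{j<\ell}x_j$. If $H$ has no point before $r_\ell$,
as is the case for $\ell=1$, then $F(r_\ell)=0$. Otherwise take any $t\in H$ with
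$t<r_\ell$, and define $u$ as above. By \eqref{local}, some job is released in
$[u,t]$. Let $i<\ell$ be the least index of such a job. Since $s_a>q\lambda$ on
$(u,t]$,
\[
F(t)\le F(u)+\int_u^t(s_a-q\lambda)
\le F(r_i)+\sum_{i\le j<\ell}x_j\le\sum_{j<\ell}x_j .
\]
The supremum of $F(t)$ over these $t$ is $F(r_\ell)$, which completes the
induction. Taking $\ell=n+1$ gives $A(\lambda)\le\sum_jx_j\le B(\lambda)$. \qed
\end{proof}

\begin{lemma}\label{working}
The working energy of SqOA is at most $C\,(D_o+gT_o/2)$.
\end{lemma}

\begin{proof}
Let $V=\sum_jw_j$ and $0<\lambda<s^*$. SqOA never works at a speed below $s^*$, so
$A(\lambda)\le\int(s_a-\lambda)^+dt=V-\lambda T_a$. Also
$B(\lambda)\ge V-(q-1)\lambda T_o$. Thus
\begin{equation}\label{low}
A(\lambda)+\lambda T_a\le B(\lambda)+(q-1)\lambda T_o
\qquad(0<\lambda<s^*).
\end{equation}
We integrate \eqref{low} over $(0,s^*)$ and Lemma~\ref{level} over $[s^*,\infty)$,
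both against $d\nu=\alpha(\alpha-1)\lambda^{\alpha-2}\,d\lambda$. We have
$\int_0^zd\nu=\alpha z^{\alpha-1}$ and $\int_0^z\lambda\,d\nu=(\alpha-1)z^\alpha$.
In particular $\int_0^{s^*}\lambda\,d\nu=g$, and for every $s\ge0$,
\begin{align*}
\int_0^{s/q^2}(s-q\lambda)\,d\nu
&=(\alpha q-\alpha+1)\,q^{1-2\alpha}s^\alpha=\alpha q^{1-2\alpha}s^\alpha,\\
\int_0^{s/(q-1)}\bigl(s-(q-1)\lambda\bigr)\,d\nu&=(q-1)^{1-\alpha}s^\alpha .
\end{align*}
All integrands are nonnegative, so we may exchange the integrals over $t$ and
$\lambda$. This gives
\[
\alpha q^{1-2\alpha}D_a+gT_a\le(q-1)^{1-\alpha}D_o+(q-1)\,gT_o .
\]
Multiply by $q^{2\alpha-1}/\alpha$. This factor is at least $1$, because
$q^{2\alpha-1}\ge q^\alpha\ge1+\alpha(q-1)=\alpha$. We obtain
\[
D_a+gT_a\le C\bigl(D_o+(q-1)^\alpha gT_o\bigr),
\]
and $(q-1)^\alpha=(1-1/\alpha)^\alpha\le1/e<1/2$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{main}]
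By Lemmas~\ref{idle} and~\ref{working}, the total energy of SqOA is at most
\[
C\,D_o+\frac{C+4}{2}\,gT_o+4kL\le\max\{4,C\}\,(D_o+gT_o+kL).
\]
To estimate $C$, note that $\frac q{q-1}=2\bigl(1+\frac1{2(\alpha-1)}\bigr)$ and
$q=2\bigl(1-\frac1{2\alpha}\bigr)$. Two uses of $1+z\le e^z$ give
\[
C=\frac{q^\alpha}{\alpha}\Bigl(\frac q{q-1}\Bigr)^{\alpha-1}
\le\frac{\sqrt e}{\alpha}\,q^\alpha2^{\alpha-1}\le\frac{4^\alpha}{2\alpha}.
\]
If $\alpha\ge2$, the first inequality shows that $C\le q^\alpha2^{\alpha-1}$. If
$1<\alpha\le2$, then $2^{\alpha-1}\le\alpha$ by convexity, so
$C\le4^\alpha/(2\alpha)\le2\alpha\le4$. In both cases
$\max\{4,C\}\le\max\{4,\,2+q^\alpha2^{\alpha-1}\}$. \qed
\end{proof}

\section{Conclusion}

We have derived the bound of Kumar and Shannigrahi, and the stronger bound
$\max\{4,4^\alpha/(2\alpha)\}$, by comparing SqOA with an arbitrary feasible
schedule one threshold at a time.

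The argument also covers qOA with $q=2-1/\alpha$ in the model with power
$s^\alpha$ and no sleep state. There $s_a=q\rho$ at all times, so the proof of
Lemma~\ref{level} applies to every $\lambda>0$, and integration gives
$D_a\le CD_o$. This lowers the general bound of \cite{bckp} by a factor of order
$\sqrt\alpha$. As $\alpha\to\infty$, it matches the lower bound
$\Omega(4^\alpha/\alpha)$ proved there for qOA. For $\alpha=2$ and $\alpha=3$,
however, separate analyses in \cite{bckp} with other values of $q$ give smaller
constants than $C$. We leave open the exact ratio of SqOA, and the best choice of
$q$ in the presence of a sleep state.

\end{document}
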